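\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dc}{d_{conc}}
\newcommand{\ds}{\partial_{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How much Gaussian noise can the intrinsic dimension\\ of a dataset withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov proved that isotropic Gaussian noise of bounded amplitude in $\R^d$ is asymptotically invisible in Gromov's distance if the data lie on a manifold with covering numbers $o(d)$. We show that, for domains of bounded diameter, the exact condition is $e^{o(d)}$. Every family of domains violating it carries distributions whose separation dimension is changed by the noise, however small its fixed amplitude. More precisely, for a domain of diameter at most one and isotropic noise of standard deviation at most $1/3$, we find the worst-case Gromov distance between a distribution and its corruption up to absolute constants. For arbitrary covariances whose largest eigenvalue tends to zero, we give a necessary and sufficient condition for worst-case stability. Finally, at most small levels of isotropic noise, the corruption of any distribution of diameter at most one is close to a dataset of subexponential size.
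\end{abstract}

\section{Introduction}

It is commonly believed that high-dimensional noise does little harm to a low-dimensional structure, being almost orthogonal to it. Pestov \cite[Theorem 11]{pestov} gave this belief a precise form. Let a compact manifold with a probability measure $\mu$ be embedded in $\R^d$, $d\to\infty$, with covering numbers $o(d)$, and let $\gamma$ be the isotropic Gaussian measure with standard deviation $\sigma=O(1/\sqrt d)$. Then the Gromov distance $\dc(\mu,\mu*\gamma)$ tends to zero. This is what makes his concentration-based intrinsic dimension stable under noise at the level of distributions.

We will find out how far this theorem can be taken. For a compact set $M\subset\R^d$ of diameter at most one, put
\[\Delta(M)=\sup\{\dc(\mu,\mu*\gamma)\colon \mu\mbox{ is a probability measure on }M\}.\]
We are guided by four questions.

1. What is the order of magnitude of $\Delta(M)$?

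2. For which domains is the intrinsic dimension stable, when the noise is allowed an arbitrary covariance?

3. How badly can stability fail?

4. What is left of a dataset after it has failed?

For isotropic noise with $\sigma\le 1/3$, the answer to (1) is
\[\Delta(M)\asymp\sigma\sqrt{\log(1/\sigma)}+\sup_{r>0}\min\left\{r,\sigma\sqrt{\log\lambda(r)}\right\},\]
with absolute constants, where $\lambda(r)$ is the doubling constant of $M$ at scale $r$ (Theorem \ref{th:iso}). In particular, for $\sigma=a/\sqrt d$ with $a>0$ fixed, $\Delta\to0$ if and only if the covering numbers are $e^{o(d)}$. Sufficiency is the easy half. Our main contribution is the lower bound, which holds for {\em every} domain and against every coupling allowed in Gromov's distance. It is proved in Section \ref{s:lower}, after the preliminaries of Section \ref{s:setting}.

The same construction settles (2), provided the largest eigenvalue of the covariance tends to zero. For a Gaussian noise vector $\xi$ of bounded amplitude, stability in Gromov's distance and stability of the separation dimension are both equivalent to $\E\sup_{x\in M}\ip\xi x\to0$. Almost orthogonality is therefore necessary as well as sufficient. A modified width covers unbounded amplitudes (Theorem \ref{th:equiv}).

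As to (3), once $M$ contains $e^{2/\sigma^2}$ well separated points, isotropic noise raises the separation dimension of some distribution on $M$ from $O(1)$ to at least $1/(32\sigma^2)$ (Section \ref{s:jump}). Question (4) is treated in Section \ref{s:survive}: at most small levels of isotropic noise, the corruption is close to the distribution of the posterior mean, and to a dataset with $e^{o(1/\sigma^2)}$ points. Related work is discussed in Section \ref{s:comparison}.

\section{Gromov's distance and Gaussian concentration}\label{s:setting}

\subsection{Datasets and features}

A dataset is a Borel probability measure on $\R^d$, with the Euclidean norm $|\cdot|$. A {\em feature} is a $1$-Lipschitz function $\R^d\to\R$. Every $1$-Lipschitz function on a subset extends to a feature. Two random variables or vectors $A,B$ are {\em $\delta$-close} if $P(|A-B|>\delta)\le\delta$.

The {\em Gromov distance} $\dc(\mu,\nu)$ is the infimum of those $\delta$ for which there is a coupling $X\sim\mu$, $Y\sim\nu$ with the following property: for every feature $f$ there is a feature $F$ such that $f(X)$ and $F(Y)$ are $\delta$-close, and for every $F$ there is such an $f$. This is the definition in \cite{gromov,pestov}, since pairs of parametrizations by $[0,1]$ produce exactly all couplings. It satisfies the triangle inequality \cite{shioya}. We sometimes write random variables in place of their laws.

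If $X$ and $Y$ are $\delta$-close, then $\dc(X,Y)\le\delta$. Thus, moving every point of $\mu$ by at most $\delta$ changes $\dc(\mu,\mu*\gamma)$ by at most $2\delta$.

Unless stated otherwise, $M$ is a nonempty compact set of diameter at most one. Balls $B(x,r)$ are closed, and $N(M,\e)$ is the least number of open $\e$-balls covering $M$. A set is {\em $\e$-separated} if its distinct points are at distance at least $\e$. The mass transportation distances of orders $1$ and $2$ are $W_1\le W_2$. Logarithms are natural, and $c$ denotes positive absolute constants.

\subsection{Separation dimension}

The {\em separation distance} $\sep_\kappa(\mu)$ is the supremum of distances between two Borel sets of measure at least $\kappa$ each. A sequence of datasets is a {\em L\'evy family} if $\sep_\kappa\to0$ for all $\kappa>0$. The {\em separation dimension} of \cite{pestov} is
\[\ds(\mu)=\Sigma(\mu)^{-2},\qquad \Sigma(\mu)=2\int_0^{1/2}\sep_\kappa(\mu)\,d\kappa.\]

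\begin{lemma}\label{l:sep}
(a) If all features have variance at most $v$ under $\nu$, then $\sep_\kappa(\nu)\le\sqrt{2v/\kappa}$.

(b) Let $X\sim\mu$, $Y\sim\nu$. If for every feature $F$ there is a feature $f$ with $f(X)$ and $F(Y)$ $t$-close, then $\sep_{\kappa+t}(\nu)\le\sep_\kappa(\mu)+2t$.
\end{lemma}

\begin{proof}
Let $A,B$ be at distance $D$, and put $F=\min\{\dist(\cdot,A),D\}$. If both sets have $\nu$-measure at least $\kappa$, the variance of $F$ is at least $\kappa D^2/2$. This gives (a). If both have $\nu$-measure at least $\kappa+t$, then $\{f\le t\}$ and $\{f\ge D-t\}$ have $\mu$-measure at least $\kappa$ and are at distance at least $D-2t$. This gives (b).
\end{proof}

\subsection{Gaussian noise}

The noise $\xi$ is a centred Gaussian vector with law $\gamma$, and $\sigma^2$ is the largest eigenvalue of its covariance. The noise is {\em isotropic} if the covariance is $\sigma^2\mathrm{Id}$, and then we also write $\gamma_\sigma$. Its {\em amplitude} is $(\E|\xi|^2)^{1/2}$. Throughout,
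\[0<\sigma\le 1/3,\qquad \tau=\sigma\sqrt{\log(1/\sigma)},\]
so that $\sigma\le\tau\le1$. The {\em width} of a set is $w(T)=\E\sup_{u\in T}\ip\xi u$.

We use three standard facts \cite{blm}. Here $F,F_1,\dots,F_m$ are features.

(G1) $\mathrm{Var}\,F(\xi)\le\sigma^2$, and $P(F(\xi)>\E F(\xi)+t)\le e^{-t^2/2\sigma^2}$ for $t>0$. At $t=2\tau$ this bound equals $\sigma^2$.

(G2) $\E\max_iF_i(\xi)\le\max_i\E F_i(\xi)+\sigma\sqrt{2\log m}$.

(G3) (Sudakov.) If the noise is isotropic and $T$ is finite and $\e$-separated, then $w(T)\ge c\,\e\sigma\sqrt{\log\sharp T}$.

We also need the following combination of two theorems.

(G4) Let $\eta$ have a bounded log-concave density with respect to $\gamma$. Then $\E\phi(\eta-\E\eta)\le\E\phi(\xi)$ for all convex $\phi$ (Harg\'e \cite{harge}). Hence $\eta$ can be coupled with $\xi'\sim\gamma$ so that $\E[\xi'\mid\eta]=\eta-\E\eta$ (Strassen \cite{strassen}).

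For a feature $F$, the average $\bar F(x)=\E F(x+\xi)$ is again a feature. If $X$ is independent of $\xi$, then (G1) gives
\begin{equation}\label{eq:smooth}
\E\big(F(X+\xi)-\bar F(X)\big)^2\le\sigma^2,\qquad F(X+\xi)\mbox{ and }\bar F(X)\mbox{ are $2\tau$-close}.
\end{equation}
So noise creates essentially no new features. The question is whether it destroys old ones.

\subsection{Datasets with few points}

In this subsection $X$ need not be independent of $\xi$, and no bound on the diameter is assumed.

\begin{lemma}\label{l:extend}
Suppose that $(X,\xi)$ belongs with probability at least $1-\delta$ to a nonempty Borel set $G$ such that
\[|x-x'|\le|(x+z)-(x'+z')|+\delta\quad\mbox{for all }(x,z),(x',z')\in G.\]
Then for every feature $f$ there is a feature $F$ with $f(X)$ and $F(X+\xi)$ $\delta$-close.
\end{lemma}

\begin{proof}
Put $F(y)=\inf\{f(x)+|y-x-z|\colon(x,z)\in G\}$. For $(x,z)\in G$ the hypothesis gives $f(x)-\delta\le F(x+z)\le f(x)$. In particular $F$ is finite, and so it is a feature.
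\end{proof}

\begin{proposition}\label{p:finite}
If $X$ takes at most $N$ values, then $\dc(X,X+\xi)\le4\sigma\sqrt{\log(N/\sigma)}$.
\end{proposition}

\begin{proof}
Put $b=2\sigma\sqrt{\log(N/\sigma)}$, so that $e^{-b^2/2\sigma^2}=\sigma^2/N^2$. With probability at least $1-\sigma^2$, we have $\ip\xi{x'-x}\le b|x'-x|$ for all values $x,x'$ of $X$. Projecting onto the direction of $x'-x$, we see that Lemma \ref{l:extend} applies with $\delta=2b$. Conversely, given $F$, with probability at least $1-2\sigma^2$ we have $|F(x+\xi)-\bar F(x)|\le b$ for all values $x$ at once.
\end{proof}

Moving $\mu$ to an $\e$-net gives $\dc(\mu,\mu*\gamma)\le2\e+4\sigma\sqrt{\log(N(M,\e)/\sigma)}$. This already replaces $o(d)$ with $e^{o(d)}$ in Pestov's theorem.

\section{How noise destroys a feature}\label{s:lower}

\subsection{Reduced width}

A set may owe its width to fine details that Gromov's distance cannot see. We therefore allow its points to be displaced, at a quadratic cost. The {\em reduced width} of a finite nonempty set $T$ is
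\[J(T)=\inf_{v\colon T\to\R^d}\E\max_{u\in T}\left(\ip\xi{v_u}+\tfrac12|u-v_u|^2\right).\]
It is translation invariant and increases with $T$. Let $J(M)$ be the supremum of $J(T)$ over finite $T\subseteq M$.

The expectation above is at least $\frac12\max_u|u-v_u|^2$. So the infimum is attained, and an optimal $v$ satisfies
\begin{equation}\label{eq:opt}
\max_u|u-v_u|\le\sqrt{2J(T)},\qquad w(\{v_u\colon u\in T\})\le J(T).
\end{equation}
A constant $v$ shows that $J(T)\le r^2/2$ if $T\subseteq B(x,r)$. The choice $v_u=u$, together with (\ref{eq:opt}), gives
\begin{equation}\label{eq:Jw}
J(M)\le w(M)\le J(M)+\sqrt{2J(M)}\,\E|\xi|.
\end{equation}

\subsection{A mass transportation estimate}

Convolution with $\gamma$ never increases $W_2$. The next lemma finds a measure which it brings strictly closer to a point mass.

\begin{lemma}\label{l:transport}
Every finite nonempty $T\subset\R^d$ carries a probability measure $\rho$ with
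\[W_2(\gamma,\rho*\gamma)^2\le\int|u|^2\,d\rho(u)-J(T).\]
\end{lemma}

\begin{proof}
Write $a_u=\ip\xi{v_u}+\frac12|u-v_u|^2$. For $\beta>0$, let $v$ minimize the smooth coercive function $\E\log\sum_ue^{\beta a_u}$. Define a random point $U\in T$ and a random vector $V$ by
\[P(U=u\mid\xi)=p_u(\xi)=\frac{e^{\beta a_u}}{\sum_{u'}e^{\beta a_{u'}}},\qquad V=\E[\xi\mid U].\]
The gradient in $v_u$ vanishes, so $\E[p_u(\xi)(\xi+v_u-u)]=0$. In other words, $v_U=U-V$. The entropy of $(p_u)$ is at most $\log\sharp T$, whence $\sum_up_ua_u\ge\max_ua_u-\beta^{-1}\log\sharp T$. Taking expectations,
\begin{equation}\label{eq:gibbs}
J(T)-\beta^{-1}\log\sharp T\le\E\ip V{U-V}+\tfrac12\E|V|^2=\E\ip UV-\tfrac12\E|V|^2.
\end{equation}

Each $p_u$ is a bounded log-concave function of $\xi$. Apply (G4) conditionally on each value of $U$. We obtain $\xi'\sim\gamma$, independent of $U$, with $\E[\xi'\mid\xi,U]=\xi-V$. The vector $\zeta=\xi'-\xi+V$ has conditional mean zero given $(\xi,U)$. Therefore
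\[\E|\zeta|^2=\E|\xi'|^2-\E|\xi-V|^2=\E|V|^2.\]
Let $\xi''\sim\gamma$ be independent of everything else. Then
\[\tfrac12\xi+\tfrac{\sqrt3}2\xi''\sim\gamma,\qquad U+\tfrac12\xi'+\tfrac{\sqrt3}2\xi''\sim\rho*\gamma,\]
where $\rho$ is the law of $U$. The difference of these two vectors is $U-\frac12V+\frac12\zeta$, and its mean square is
\[\E|U-\tfrac12V|^2+\tfrac14\E|V|^2=\E|U|^2-\E\ip UV+\tfrac12\E|V|^2.\]
By (\ref{eq:gibbs}), the claim holds up to an error $\beta^{-1}\log\sharp T$. Now let $\beta\to\infty$ along a sequence on which $\rho$ converges.
\end{proof}

\subsection{A dataset with two clusters}

Let $\pi_s$ be the uniform distribution on the two-point set $\{0,s\}$. We construct a dataset having a feature with this law, while no feature of its corruption has a law near $\pi_s$. This obstruction does not depend on a coupling.

\begin{proposition}\label{p:clusters}
Let $x\in M$, $r>0$, let $T\subseteq M\cap B(x,r)$ be finite, and suppose that $0<g\le J(T)/(2r)-3\tau$. Then there are $s\in[g,1]$ and a finitely supported probability measure $\mu$ on $M$ such that

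(a) some feature has law $\pi_s$ under $\mu$;

(b) for $Y\sim\mu*\gamma$ and every feature $F$, one has $W_1(F(Y),\pi_s)\ge g/6-\sigma$.
\end{proposition}

\begin{proof}
Assume $x=0$. Cut $T$ into the shells $T_i=\{u\in T\colon i\sigma\le|u|<(i+1)\sigma\}$. At most $1+1/\sigma\le\sigma^{-2}$ of them are nonempty. Choose an optimal $v$ on each shell. By (\ref{eq:opt}), $|v_u|\le2r$, so the maximum defining $J(T_i)$ is a $2r$-Lipschitz function of $\xi$. Now (G2) gives $J(T)\le\max_iJ(T_i)+4r\tau$. Hence some shell has $J(T_i)\ge2r(g+\tau)$.

Put $s=i\sigma$ and $s'=\max_{u\in T_i}|u|$, so that $0<s'\le\min\{r,s+\sigma\}$. Lemma \ref{l:transport} gives $\rho$ on $T_i$ with
\begin{equation}\label{eq:closer}
W_1(\gamma,\rho*\gamma)\le\sqrt{s'^2-J(T_i)}\le s'-\frac{J(T_i)}{2s'}\le s-g.
\end{equation}
In particular $s\ge g$. Let $\mu$ be the average of $\rho$ and the point mass at $0$. The feature $u\mapsto\min\{|u|,s\}$ proves (a).

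For (b), let $X\sim\mu$ and $\delta=W_1(\bar F(X),\pi_s)$. Testing against the $1$-Lipschitz functions $t\mapsto t$ and $t\mapsto\dist(t,\{0,s\})$, we get
\[|\E\bar F(X)-s/2|\le\delta,\qquad \dist(\bar F(0),\{0,s\})\le2\delta.\]
Thus $|\E\bar F(X)-\bar F(0)|\ge s/2-3\delta$. On the other hand, by (\ref{eq:closer}),
\[|\E\bar F(X)-\bar F(0)|=\frac12\left|\int F\,d(\rho*\gamma)-\int F\,d\gamma\right|\le\frac{s-g}2.\]
So $\delta\ge g/6$. Finally, $W_1(F(Y),\bar F(X))\le\sigma$ by (\ref{eq:smooth}).
\end{proof}

\begin{corollary}\label{c:lower}
For all $x\in M$, $r>0$ and finite nonempty $T\subseteq M\cap B(x,r)$,
\[\Delta(M)\ge c\left(J(T)/r+\tau\right).\]
\end{corollary}

\begin{proof}
Put $g=J(T)/(2r)-3\tau$. If $g>0$, take $\mu$ as above and any $\delta>\dc(\mu,\mu*\gamma)$. Under some coupling, the feature in (a) is $\delta$-close to some $F(Y)$. Truncating $F$ to $[0,s]$ gives $W_1(F(Y),\pi_s)\le2\delta$. By (b),
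\[\Delta(M)\ge g/12-\sigma/2\ge J(T)/(24r)-\tau,\]
and this is trivially true if $g\le0$.

It remains to prove that $\Delta(M)\ge c\tau$. Let $\mu$ be a point mass and $\delta>\dc(\mu,\mu*\gamma)$. A linear feature of variance $\sigma^2$ must be $\delta$-close to a constant. Hence $P(|Z|>\delta/\sigma)\le\delta$ for a standard normal $Z$. If $\delta\le\tau$, the left side is at least $c\sqrt{\sigma/\log(1/\sigma)}$, which exceeds $\tau$ for $\sigma$ below an absolute constant $\sigma_0$. So $\delta>\tau$ for such $\sigma$. For $\sigma\ge\sigma_0$, the same inequality bounds $\delta$ below by an absolute constant.
\end{proof}

\section{The threshold of stability}\label{s:threshold}

\subsection{Isotropic noise}

Let $\lambda(r)$ be the largest cardinality of an $r/2$-separated subset of $M\cap B(x,r)$, over all $x\in M$. Put
\[R=\sup_{r>0}\min\left\{r,\sigma\sqrt{\log\lambda(r)}\right\}.\]

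\begin{theorem}\label{th:iso}
Let $M\subset\R^d$ be compact, of diameter at most one, and let the noise be isotropic with $\sigma\le1/3$. Then
\[c(R+\tau)\le\Delta(M)\le28(R+\tau).\]
\end{theorem}

\begin{proof}
{\em Lower bound.} Let $T\subseteq M\cap B(x,r)$ be $r/2$-separated, of size $\lambda(r)$, and let $v$ be optimal for $J(T)$. If some $|u-v_u|\ge r/8$, then $J(T)\ge r^2/128$ by (\ref{eq:opt}). Otherwise the points $v_u$ are distinct and $r/4$-separated, and $J(T)\ge cr\sigma\sqrt{\log\lambda(r)}$ by (\ref{eq:opt}) and (G3). Apply Corollary \ref{c:lower} and take the supremum over $r$.

{\em Upper bound.} Put $r_i=2^{i+1}(R+\tau)$ for $i\ge-1$. Let $S$ be a maximal $r_0$-separated subset of $M$. At a cost of $2r_0$, we may assume that $\mu$ is supported on $S$. Define
\[w_i=\max_{x\in S}w(S\cap B(x,r_i)),\]
so that $w_{-1}=0$.

For $i\ge0$ we have $r_i>R$, hence $\sigma\sqrt{\log\lambda(r_i)}\le R$. The set $S\cap B(x,r_i)$ is covered by at most $\lambda(r_i)$ sets $S\cap B(y,r_{i-1})$ with $y\in S\cap B(x,r_i)$. The maximum of $\ip\xi{x'-x}$ over $x'$ in one such set is a $\frac32r_i$-Lipschitz function of $\xi$, with mean at most $w_{i-1}$. By (G2), $w_i\le w_{i-1}+3r_iR$. Therefore $w_i\le6r_iR$.

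Let $m\ge0$ be the least index with $r_m\ge1$. Then $m+1\le2^m\le1/\sigma$. Let $G$ consist of the pairs $(x,z)\in S\times\R^d$ such that
\[\ip z{x'-x}\le r_i(6R+2\tau)\quad\mbox{for all }0\le i\le m,\ x'\in S\cap B(x,r_i).\]
For $X\sim\mu$ independent of $\xi$, (G1) gives $P((X,\xi)\notin G)\le(m+1)\sigma^2\le\sigma$.

Take $(x,z),(x',z')\in G$ with $x\ne x'$, and put $e=(x'-x)/|x'-x|$. There is $0\le i\le m$ with $r_i/2\le|x'-x|\le r_i$. Both $\ip ze$ and $\ip{z'}{-e}$ are then at most $12R+4\tau$, and so
\[|(x'+z')-(x+z)|\ge|x'-x|-24R-8\tau.\]
Lemma \ref{l:extend} and (\ref{eq:smooth}) give $\dc(\mu,\mu*\gamma)\le24R+8\tau$. Adding $2r_0$ completes the proof.
\end{proof}

\begin{example}
Let $M$ be a ball of diameter one in an $m$-dimensional subspace of $\R^d$, and let $\sigma=1/\sqrt d$, $d\ge9$. Comparing volumes gives $\lambda(r)\le5^m$ and $\lambda(1/2)\ge2^m$. So $\Delta(M)\asymp\sqrt{(m+\log d)/d}$. Stability holds precisely when $m=o(d)$, whereas covering numbers $o(d)$ require $m=o(\log d)$.
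\end{example}

\subsection{Arbitrary covariance}

\begin{theorem}\label{th:general}
For every compact $M\subset\R^d$ of diameter at most one and every centred Gaussian noise with $0<\sigma\le1/3$,
\[c\,(J(M)+\tau)\le\Delta(M)\le7\sqrt{J(M)+\tau}.\]
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{c:lower} with $r=1$. For the upper bound, write $J=J(M)\le1/2$. By approximation we may assume that $\mu$ has finite support $T$. Move every $u\in T$ to $v_u$, for an optimal $v$. By (\ref{eq:opt}) this costs at most $2\sqrt{2J}$, and the new support $K$ has diameter at most $3$ and width at most $J$.

The function $h(z)=\max_{x,x'\in K}\ip z{x-x'}$ is $3$-Lipschitz, and $\E h(\xi)\le2J$. Hence $h(\xi)\le b:=2J+6\tau$ with probability at least $1-\sigma^2$. If $h(z),h(z')\le b$ and $x,x'\in K$, then
\[|x-x'|^2\le|x-x'|\,|(x+z)-(x'+z')|+2b.\]
This implies the hypothesis of Lemma \ref{l:extend} with $\delta=\sqrt{2b}\ge2\tau$. Together with (\ref{eq:smooth}), we get $\Delta(M)\le2\sqrt{2J}+\sqrt{4J+12\tau}$.
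\end{proof}

\subsection{Stability of dimension}

A dataset could conceivably move in Gromov's distance and yet keep its dimension. In the worst case over a domain, the two kinds of stability coincide.

\begin{theorem}\label{th:equiv}
Let $M_n\subset\R^{d_n}$ be compact sets of diameter at most one, and let $\gamma_n$ be centred Gaussian measures with $\sigma_n\to0$. The following are equivalent.

(a) $J(M_n)\to0$.

(b) $\Delta(M_n)\to0$.

(c) For every $D$, one has $\ds(\mu*\gamma_n)-\ds(\mu)\to0$ uniformly over probability measures $\mu$ on $M_n$ with $\ds(\mu)\le D$.

\noindent If the amplitudes are bounded, these are equivalent to

(d) $w(M_n)\to0$.

\noindent If the noise is isotropic, of any amplitude, then (a)--(c) are equivalent to

(e) $\sigma_n^2\log N(M_n,\e)\to0$ for every $\e>0$.
\end{theorem}

\begin{proof}
We drop the index $n$. Theorem \ref{th:general} gives (a)$\Leftrightarrow$(b), and (\ref{eq:Jw}) gives (a)$\Leftrightarrow$(d). The inequalities
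\[\lambda(r)\le N(M,r/4),\qquad N(M,2^{-k})\le\lambda(1)\lambda(1/2)\cdots\lambda(2^{1-k})\]
show that (e) is equivalent to $R\to0$, and so to (b), by Theorem \ref{th:iso}.

Write $\nu=\mu*\gamma$. Under $\mu$ and under $\nu$, features have variance at most $1/4+\sigma^2\le1/2$. By Lemma \ref{l:sep}(a), both separation functions are at most $\kappa^{-1/2}$.

(b)$\Rightarrow$(c). If $\dc(\mu,\nu)<t<1/2$, this bound and Lemma \ref{l:sep}(b) give $|\Sigma(\mu)-\Sigma(\nu)|\le4\sqrt t+2t$. Since $\Sigma(\mu)\ge D^{-1/2}$, (c) follows.

(c)$\Rightarrow$(a). Suppose (a) fails. Along a subsequence, Proposition \ref{p:clusters} applies with $r=1$ and a fixed $g>12\sigma$. The resulting measure has $\sep_\kappa(\mu)\ge s$ for all $\kappa\le1/2$, so $g\le\Sigma(\mu)\le1$.

Put $\eta=g/36$. Suppose two sets $A,B$ of $\nu$-measure at least $1/2-\eta$ were at distance at least $s-\eta$. The feature $F=\min\{\dist(\cdot,A),s-\eta\}$ would then satisfy $W_1(F(Y),\pi_s)\le3\eta<g/6-\sigma$, contrary to Proposition \ref{p:clusters}(b). Thus
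\[\sep_\kappa(\nu)\le s-\eta\le\sep_\kappa(\mu)-\eta\quad\mbox{for }1/2-\eta\le\kappa\le1/2.\]
For $2\tau<\kappa<1/2-\eta$, (\ref{eq:smooth}) and Lemma \ref{l:sep}(b) give $\sep_\kappa(\nu)\le\sep_{\kappa-2\tau}(\mu)+4\tau$. The integral of $\sep_\kappa(\nu)$ over $\kappa\le2\tau$ tends to zero. Altogether,
\[\Sigma(\nu)\le\Sigma(\mu)-2\eta^2+o(1).\]
Hence $\ds(\nu)\ge\ds(\mu)+4\eta^2-o(1)$, and (c) fails for $D=g^{-2}$.
\end{proof}

\begin{remark}
Our extremal measures have atoms, but $\dc(\mu,\mu*\gamma)$ is weakly continuous in $\mu$. In particular, the threshold is exact in Pestov's setting of a fixed manifold with a fixed measure. Let $\sigma=a/\sqrt d$ and $\theta>0$. A ball of diameter one in $\R^d$ contains $\lfloor e^{\theta d/2}\rfloor$ points that are $\frac12e^{-\theta/2}$-separated. By Theorem \ref{th:equiv}, they carry measures $\mu_d$ with $\dc(\mu_d,\mu_d*\gamma)\not\to0$. After a small perturbation, a closed polygon through these points is simple. Parametrize it by the circle so that the image of the uniform measure approximates $\mu_d$. These embeddings of the circle have covering numbers $o(e^{\theta d})$ and are not stable.
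\end{remark}

\begin{remark}
The lower bounds use more than concentration of the noise. Let $M=[0,d^{-1/2}]^d$, and let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$. Each coordinate of $X$ is then a $1$-Lipschitz function of the same coordinate of $X+\xi$, so no feature is lost. These noises form a L\'evy family, so $\dc(X,X+\xi)\to0$ for all distributions on $M$, although its covering numbers are exponential.
\end{remark}

\section{From bounded dimension to the curse of dimensionality}\label{s:jump}

Further above the threshold, there is always a distribution that loses all of its features.

\begin{theorem}\label{th:jump}
Let the noise be isotropic with $\sigma\le1/3$. Let $S$ be an $\e$-separated set of diameter at most one, with $N\ge e^{2/\sigma^2}$ points. Then $S$ carries a probability measure $\mu$ such that $\sep_{1/3}(\mu)\ge\e$, while every feature has variance at most $2\sigma^2$ under $\mu*\gamma$. In particular,
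\[\ds(\mu)\le\frac9{4\e^2},\qquad\ds(\mu*\gamma)\ge\frac1{32\sigma^2}.\]
\end{theorem}

\begin{proof}
For $X\sim\mu$ independent of $\xi$, put $Y=X+\xi$. Choose $\mu$ on $S$ to maximize
\[\Phi(\mu)=H(X)-2I(X;Y).\]
Here $H$ is Shannon entropy, and the mutual information $I(X;Y)$ is the differential entropy of $Y$ minus that of $\xi$. For every law on $S$,
\[0\le I(X;Y)\le\frac{\E|X-\E X|^2}{2\sigma^2}\le\frac1{4\sigma^2}\le\frac{\log N}8.\]
Comparison with the uniform law shows that the maximizer has $H(X)\ge\frac34\log N$. If $p$ is the mass of its largest atom, then $H(X)\le\log2+(1-p)\log N$. Since $\log N\ge18$, we get $p\le1/3$. So $S$ splits into two parts of measure at least $1/3$, and $\sep_{1/3}(\mu)\ge\e$.

Let $\phi\colon S\to\R$ satisfy $\E\phi(X)=0$, and put $\psi(Y)=\E[\phi(X)\mid Y]$. Replacing $\mu$ with $(1+\theta\phi)\mu$, for small real $\theta$, multiplies the density of $Y$ by $1+\theta\psi$. The second derivative of $\Phi$ at $\theta=0$ is therefore $-\E\phi(X)^2+2\E\psi(Y)^2$. By maximality,
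\[\E\psi(Y)^2\le\tfrac12\E\phi(X)^2.\]

Now let $F$ be a feature with $\E F(Y)=0$, and take $\phi=\bar F$. Then $\E\phi(X)^2=\E[\psi(Y)F(Y)]$, so the Cauchy--Schwarz inequality gives $\E\phi(X)^2\le\frac12\E F(Y)^2$. By (\ref{eq:smooth}),
\[\E F(Y)^2\le\sigma^2+\E\phi(X)^2\le\sigma^2+\tfrac12\E F(Y)^2.\]
This is the variance bound. Finally, $\Sigma(\mu)\ge2\e/3$, and $\Sigma(\mu*\gamma)\le4\sqrt2\,\sigma$ by Lemma \ref{l:sep}(a).
\end{proof}

Pestov's axiom of concentration requires a dimension function to tend to infinity exactly on L\'evy families. For fixed $\e$ and $\sigma\to0$, every such function defined on these datasets stays bounded on the measures $\mu$ and tends to infinity on their corruptions.

\section{What survives the noise}\label{s:survive}

We now make no assumption on covering numbers. For $X\sim\mu$ and an independent $\xi\sim\gamma_\sigma$, let $\hat\mu_\sigma$ be the law of the posterior mean $\E[X\mid X+\xi]$.

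\begin{theorem}\label{th:survive}
Let the support of $\mu$ have diameter at most one, and let $0<\e\le1/2$. There is a set $E\subset(0,\infty)$ with
\[\int_E\frac{d\sigma}\sigma\le3\e^{-3}\log(1/\e)\]
such that for every $\sigma\le\e^4$ outside $E$:

(a) $\dc(\mu*\gamma_\sigma,\nu)\le9\e$ for some $\nu$ supported on at most $e^{\e^2/\sigma^2}$ points of $\R^d$;

(b) $\dc(\mu*\gamma_\sigma,\hat\mu_\sigma)\le12\e$.
\end{theorem}

\begin{proof}
Translate so that $|X|\le1$. Let $y_t=tX+B_t$, where $B$ is an independent standard Brownian motion. The process
\[a_t=\E[X\mid y_t]=\E[X\mid y_s,\ s\le t]\]
is a martingale. So $q(t)=\E|a_t|^2$ is nondecreasing, with values in $[0,1]$, and $\E|a_t-a_s|^2=|q(t)-q(s)|$. By the innovation theorem \cite[Ch.~7]{ls}, $B'_t=y_t-\int_0^ta_s\,ds$ is a standard Brownian motion.

{\em Choice of noise levels.} Write $t=\sigma^{-2}$ and $u=\e^6t$. Let $E$ consist of those $\sigma$ for which $q(t)-q(u)>\e^3$. The bound on $E$ follows from Markov's inequality and
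\[\int_0^\infty\big(q(t)-q(\e^6t)\big)\frac{dt}t\le6\log(1/\e).\]
Fix $\sigma\le\e^4$ outside $E$. Put $Y=y_t/t\sim\mu*\gamma_\sigma$ and $\xi'=B'_t/t\sim\gamma_\sigma$. Since $Y-\xi'$ is the average of $a_s$ over $[0,t]$,
\begin{equation}\label{eq:plateau}
\E|Y-\xi'-a_u|^2\le\e^6+\e^3\le2\e^3,\qquad\E|a_t-a_u|^2\le\e^3.
\end{equation}

{\em Discretization of $a_u$.} Let $\varphi_x$ be the density of $y_u$ given $X=x$. The posterior density of $X$ with respect to $\mu$ is
\[\ell(x,y)=\frac{\varphi_x(y)}{\int\varphi_{x'}(y)\,d\mu(x')}\le\int\frac{\varphi_x(y)}{\varphi_{x'}(y)}\,d\mu(x'),\]
by Jensen's inequality. Since $\int\varphi_x^2/\varphi_{x'}\,dy=e^{u|x-x'|^2}$, we get
\[\E\int\ell(x,y_u)^2\,d\mu(x)=\E\,\ell(X,y_u)\le e^u.\]
Draw $n=\lceil4e^u\e^{-3}\rceil$ points $x_i$ from $\mu$, independently of each other and of everything else. Put
\[b=\frac1n\sum_i\ell(x_i,y_u)x_i,\qquad b_0=\frac1n\sum_i\ell(x_i,y_u).\]
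Both $\E|b-a_u|^2$ and $\E(b_0-1)^2$ are at most $e^u/n$. The point $b/b_0$ lies in the convex hull $K$ of the $x_i$, within distance $|b_0-1|$ of $b$. So the points $x_i$ can be fixed in such a way that $\E\,\dist(a_u,K)^2\le4e^u/n\le\e^3$.

Every point of $K$ is within $\e$ of an average of $m=\lceil\e^{-2}\rceil$ of the $x_i$, with repetitions. Indeed, sampling them according to its convex weights gives mean square error at most $1/m$ (Maurey's argument \cite{pisier}). Let $U$ be the average nearest to $a_u$. Then $P(|U-a_u|>2\e)\le\e$. The vector $U$ takes at most $n^m$ values, and
\[m\log n\le2\e^{-2}\big(\e^6t+\log(5\e^{-3})\big)\le\e^2t,\]
because $t\ge\e^{-8}$ and $4\log(5\e^{-3})\le\e^{-4}$.

{\em Conclusion.} By (\ref{eq:plateau}) and Markov's inequality, $Y$ is $3\e$-close to $U+\xi'$, and $a_t$ is $3\e$-close to $U$. Proposition \ref{p:finite}, which does not require independence, gives $\dc(U,U+\xi')\le4\sqrt{\e^2+\tau^2}\le6\e$. Take $\nu$ to be the law of $U$, and note that $a_t\sim\hat\mu_\sigma$.
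\end{proof}

Exceptional levels cannot be avoided in (b). Let $M$ consist of the standard basis vectors of $\R^N$ divided by $\sqrt2$, and let $\sigma^2\log N=1/100$, $N\to\infty$. The largest coordinate of $X+\xi$ identifies $X$ with probability tending to one. So $\dc(\mu,\hat\mu_\sigma)\to0$ uniformly over $\mu$ on $M$. Yet $\Delta(M)\ge c$ by Theorem \ref{th:iso}.

Theorem \ref{th:survive} also yields a necessary condition for an individual family of distributions to be stable.

\begin{corollary}
Let $\mu_d$ be probability measures on $\R^d$ with supports of diameter at most one. Suppose that $\dc(\mu_d,\mu_d*\gamma_{a/\sqrt d})\to0$ for every $a>0$. Then $\dc(\mu_d,\nu_d)\to0$ for some measures $\nu_d$ supported on $e^{o(d)}$ points of $\R^d$.
\end{corollary}

\begin{proof}
Fix $\e\le1/2$, and choose $L$ with $\log L>3\e^{-3}\log(1/\e)$. By Markov's inequality, the corruptions with amplitudes $a$ and $a'$ are at Gromov distance at most $|a-a'|^{2/3}$. So the assumed convergence is uniform in $a\in[1,L]$. For large $d$, Theorem \ref{th:survive}(a) applies to $\sigma=a/\sqrt d$ for some $a\in[1,L]$. Hence $\mu_d$ is eventually within $10\e$ of a measure with at most $e^{\e^2d}$ atoms. Let $\e$ tend to zero slowly with $d$.
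\end{proof}

\section{Comparison to other work}\label{s:comparison}

\subsection{Results on noise and concentration}

The closest earlier result is Pestov's theorem itself. Its proof projects onto the linear span of an $\e$-net, which is why the net must have $o(d)$ points. We know of no published improvement or converse. The instability example in \cite[Section 6]{pestov} is of a different kind: it is caused by the small size of a noisy sample, while ours concerns the distribution.

Products with a L\'evy family concentrate to the remaining factor \cite{gromov,shioya,kazukawa}. In our setting this corresponds to noise exactly orthogonal to the data. The effect of high-dimensional noise on the pairwise distances of a finite sample is studied in \cite{elkaroui,sansford}. Hanika, Schneider and Stumme \cite{hss} develop intrinsic dimension for restricted classes of features.

\subsection{Sources of the methods}

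$\bullet$ The upper bound in Theorem \ref{th:iso} is standard chaining with the doubling constant, cf.\ \cite{indyknaor}.

$\bullet$ The reduced width was suggested by duality for barycentric weak transport \cite{gj}. The coupling in Lemma \ref{l:transport} is of the kind used in entropic optimal transport \cite{fgp}. As we recall, couplings with log-concave conditional laws are also used in recent work of Hua, Song and Tudose on Talagrand's convexity problem.

$\bullet$ Theorem \ref{th:jump} is in the spirit of Austin's method of finding concentrated measures at a controlled cost in entropy \cite{austin}. The link between second variations of entropy and maximal correlation is known \cite{agkn}.

$\bullet$ The process in Theorem \ref{th:survive} is Eldan's stochastic localization. The idea that a nearly constant drift makes a measure close to a mixture of Gaussian or product measures is taken from \cite{eldan}.

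\section{Discussion}

For domains of bounded diameter and isotropic noise of fixed amplitude, Pestov's theorem extends to all subexponential covering numbers and, as a statement about all distributions on the domain, no further. Although the separation dimension is a global invariant, the worst-case effect of noise is governed by a local one, the doubling constant.

Three questions remain. For arbitrary covariance, the bounds of Theorem \ref{th:general} differ by a square root, and we do not know whether the local lower bound of Corollary \ref{c:lower} is always sharp. We have not characterized the stable individual distributions. Finally, Pestov asks for stability results in the model of Blanchard et al.\ \cite{blanchard}, where the Gaussian noise has arbitrary covariance. Theorem \ref{th:equiv} treats such noise for distributions and the full class of features. The corresponding problem for samples of realistic size, with a restricted class of features, is not addressed here.

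\end{document}
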